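# A Computational Threshold for Compressed Sensing with Nearly Isometric Generative Models

Claude

*Autonomous unpublished manuscript*

#### Abstract

The worst-case number of measurements for compressed sensing with a Lipschitz generative model $G:\mathbb R^k\to\mathbb R^n$ is known, but attaining it requires solving a nonconvex problem. It is natural to hope that this problem becomes easy when $G$ is well conditioned. We give two results on generators that preserve all squared distances up to a factor $1\pm\varepsilon$, for $\varepsilon$ below a small absolute constant.

First, for $n/k$ above a large constant, we show that recovery from $O(k)$ measurements to constant accuracy takes $\exp(k\,e^{-\Theta(1/\sqrt\varepsilon)})$ evaluations of $G$ in the worst case, up to polynomial factors. The cost thus changes from polynomial to superpolynomial at $\varepsilon=\Theta(1/\log^2k)$. Above this threshold, access to the weights does not remove the difficulty. Inverting a ReLU network promised to be nearly isometric is NP-hard under randomized reductions. If one-way permutations exist, polynomial-time recovery from $o(n)$ measurements is impossible for $2k\le n\le k^{O(1)}$.

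Second, we show that nearly isometric generators still generalize sparsity. A ReLU network of width $O(n)$ and polylogarithmic depth can be nearly isometric and have every $s$-sparse vector in its range. The least latent dimension for which this is possible is of order $\min\{n,\,e^{\Theta(1/\sqrt\varepsilon)}s\log(en/s)\}$.

## 1 Introduction

Compressed sensing estimates a signal $x\in\mathbb R^n$ from $m\ll n$ linear measurements $y=Ax$, using prior knowledge about $x$. Bora, Jalal, Price and Dimakis [BJPD17] express this knowledge by a generative model $G:\mathbb R^k\to\mathbb R^n$. They ask for an estimate $\hat x$ with

$$\|\hat x-x\|\le C\min_{\|z\|\le R}\|x-G(z)\|+\delta. \tag{1}$$

Norms are Euclidean, and we require (1) with probability $3/4$ for each $x$. If $G$ is $L$-Lipschitz, then $O(k\log(LR/\delta))$ Gaussian measurements suffice.

Kamath, Karmalkar and Price [KKP20] proved that this count is optimal in the worst case; see also [LS20]. They also built a ReLU network of width $O(n)$ and latent dimension $s+1$ that generates all $s$-sparse vectors. Both results are information-theoretic. The decoder minimizes $\|AG(z)-y\|$ over $z$, and inverting a general ReLU network is NP-hard [LJDD19]. So which generators allow efficient recovery, and are they still expressive enough to describe sparsity?

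Efficient algorithms are known for expansive networks with random weights [HV18, DRZ20], and for generators that come with a projection oracle [SH18]. Other analyses assume that $G$ roughly preserves distances, together with quantitative smoothness conditions [LEC19, NJH22]. We study distance preservation by itself, in a strong form. Call $G$ **$\varepsilon$-isometric** if

$$(1-\varepsilon)\|z-z'\|^2\le\|G(z)-G(z')\|^2\le(1+\varepsilon)\|z-z'\|^2\qquad\text{for all }z,z'\in\mathbb R^k. \tag{2}$$

Our first result determines the cost of recovery for this class, up to the constant in the inner exponent. For small $\varepsilon$, we achieve (1) with $O(k+\log\log(4R/\delta))$ Gaussian measurements and, up to polynomial factors, $\exp(k\,e^{-c_1/\sqrt\varepsilon})$ evaluations of $G$. The algorithm needs no smoothness, randomness of the weights, or projection oracle. Conversely, an algorithm making fewer than about $\exp(k\,e^{-c_2/\sqrt\varepsilon})$ evaluations needs $\Omega(n-k)$ measurements. In particular, no fixed $\varepsilon>0$ makes recovery tractable in the worst case. Under standard complexity assumptions, hardness persists for explicitly given ReLU networks.

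Our second result is that the same threshold governs expressiveness. The network of [KKP20] is not injective, and the sparse vectors do not form a manifold. Nevertheless, for every fixed $\varepsilon$ they lie in the range of an $\varepsilon$-isometric ReLU network of width $O(n)$ and latent dimension $O_\varepsilon(s\log(en/s))$. Our bounds on this dimension imply the following. If $\varepsilon\log^2k$ is below a small constant, the range can contain all $1$-sparse vectors only when $n=O(k)$. If it is above a large constant, $n$ can be as large as $e^{\sqrt k}$.

The geometric ingredients have a long history. Slow spirals were used as near-isometries by John [Joh61]. Matoušková [Mat02] and Kalton [Kal03] studied how far near-isometries of balls can be from linear maps, and found a logarithmic dependence on dimension. Mahabadi, Makarychev, Makarychev and Razenshteyn [MMMR18] showed that turning a curve through a constant angle over $J$ dyadic scales costs distortion $1+\Theta(1/J^2)$. Our basic gadget is a version of their spiral with a variable threshold. Their extension theorem also places the sparse vectors in a bi-Lipschitz image of $\mathbb R^{O(s\log(en/s))}$, with distortion about $3$, extra output coordinates, and no bound on network size. Stable decoders and ReLU decoders for sparse vectors are studied in [CDPW22, BHK23]. Cryptographic hardness for a different task, posterior sampling with diffusion models, appears in [GJP+24].

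## 2 Proof overview

Throughout, $\varepsilon_0$ and $c_1$ are small positive absolute constants, $c_2$ is a large one, and $0<\varepsilon\le\varepsilon_0$. We do not optimize these constants.

### 2.1 Lower bounds for nearly isometric generative recovery

Choose a hidden unit vector $c\in\mathbb R^k$. Our generator equals $z\mapsto(z,0)$ unless $z$ has correlation at least about $2^{-J}$ with $c$. As the correlation grows to $1$, the component along $c$ is turned toward a hidden direction $(0,u)$. This costs distortion $O(1/J^2)$. An algorithm learns nothing about $u$ from $G$ until it queries a cone of measure $\exp(-\Omega(k4^{-J}))$.

**Theorem 2.1.** *Let $n>k$, $C\ge1$, and $1\le Q\le\frac1{16}\exp(k\,e^{-c_2/\sqrt\varepsilon})$. Suppose an algorithm accesses $G$ through at most $Q$ evaluations, chooses a matrix $A$ with $m\ge1$ rows, and achieves (1) with $R=1$ and $\delta=1/4$ for every $\varepsilon$-isometric $G:\mathbb R^k\to\mathbb R^n$. Then*
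$$m=\Omega\big((n-k)/\log(2C)\big).$$
*If the algorithm must output $\hat z$ such that $\hat x=G(\hat z)$ satisfies (1), then no $m$ suffices.*

To hide $c$ from someone who can read the weights, we take it to be an encoding of an unknown witness. The network list-decodes its input and checks the candidates. It therefore finds the witness whenever it needs it, although the witness is never stored.

**Theorem 2.2.** *Suppose $G$ is given as a ReLU network with rational weights and is promised to be $\varepsilon$-isometric.*

1. *Let $n=k+1$. Given a unit vector $x$ promised to equal $G(z)$ for some unit vector $z$, consider finding $\hat z$ with $\|G(\hat z)-x\|<1$. For $\varepsilon\ge c_2/\log^2k$, this has no randomized polynomial-time algorithm unless $\mathrm{NP}=\mathrm{RP}$.*
2. *Under the randomized exponential time hypothesis, there is a constant $c_3$ such that, for each fixed $\varepsilon$, this problem cannot be solved in time $\exp(k\,e^{-c_3/\sqrt\varepsilon})$ times a polynomial in the input size.*
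3. *Assume one-way permutations exist. Let $\varepsilon\ge c_2/\log^2k$, and let $n=n(k)$ be efficiently computable with $2k\le n\le k^{O(1)}$. No polynomial-time algorithm achieves (1) with constant $C$, $R=1$, $\delta=1/4$ and $m=o(n)$, even if it designs $A$ from the weights.*

### 2.2 A matching algorithm

A near-isometry almost preserves midpoints. Applying this $j$ times shows that moving a fraction $\tau=2^{-j}$ of the way toward the correct latent vector reduces the error, provided $j\sqrt\varepsilon$ is small.

We do not know the correct direction. Instead, we keep a Gaussian distribution on latent vectors and repeatedly spend a $\tau$ fraction of its variance on a random move of its center. Up to polynomial factors, such a move is as good as the desired step with probability $e^{-O(\tau k)}$.

**Theorem 2.3.** *Let $0<\delta\le R$. There is a randomized algorithm that achieves (1), with an absolute constant $C$, for every $\varepsilon$-isometric $G:\mathbb R^k\to\mathbb R^n$ from $m=O(k+\log\log(4R/\delta))$ Gaussian measurements. It outputs $\hat z$ and $\hat x=G(\hat z)$ using*
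$$\exp\big(k\,e^{-c_1/\sqrt\varepsilon}\big)\cdot\mathrm{poly}\big(n,\log(2R/\delta)\big)$$
*evaluations of $G$ and arithmetic operations. This is polynomial when $\varepsilon\le c_1^2/\log^2k$.*

### 2.3 A sparsity-producing near-isometry

We use the measurement vector $\Phi x$ as the latent code of a sparse vector $x$. The network forms a stable estimate of $x$ and applies the spiral to every coordinate. The threshold of the spiral is the size of the estimate's tail. It vanishes on sparse vectors, so arbitrarily small coordinates are generated exactly.

**Theorem 2.4.** *Let $1\le s\le n$. There is an $\varepsilon$-isometric ReLU network $G:\mathbb R^k\to\mathbb R^n$ of width $O(n)$ and depth $\mathrm{polylog}(2n)$ whose range contains all $s$-sparse vectors, with*
$$k\le\min\{n,\ e^{c_2/\sqrt\varepsilon}s\log(en/s)\}.$$
*The width and depth bounds do not depend on $\varepsilon$. Conversely, every $\varepsilon$-isometric map $\mathbb R^k\to\mathbb R^n$ whose range contains all $s$-sparse vectors has*
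$$k=\Omega\big(\min\{n,\ e^{c_1/\sqrt\varepsilon}s\log(en/s)\}\big).$$

## 3 Lower bound proofs

**Notation.** When comparing two inputs, $\Delta f$ denotes the difference of the two values of $f$. ReLU networks compute maxima and minima exactly. Hence they can sort $N$ numbers in width $O(N)$ and depth $O(\log^2N)$, and can simulate Boolean circuits on inputs in $\{0,1\}$.

**Two gadgets.** Fix an integer $J\ge3$ and put $\Lambda=2^J$. For $h>0$ let $\omega(t,h)=\min\{|t|/h,\Lambda\}$. Set $\omega(t,0)=\Lambda$ for $t\ne0$, and $\omega(0,0)=0$. The following lemma is proved in Appendix A.

**Lemma 3.1.** *There is a map $\sigma=(\sigma_1,\sigma_2):\mathbb R\times[0,\infty)\to\mathbb R^2$, computed by one layer of $O(J^3)$ unbiased ReLUs with rational weights of $O(J)$ bits, such that*

1. *$\sigma(t,h)=(t,0)$ if $|t|\le h$;*
2. *$\sigma(t,h)=(0,t)$ if $|t|\ge\Lambda h$;*
3. *for inputs $(t,h)$ and $(t',h')$, with corresponding values $\omega$ and $\omega'$,*
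$$\big|\|\Delta\sigma\|^2-(\Delta t)^2\big|\le O(J^{-2})\big((\Delta t)^2+(\omega^2+\omega'^2)(\Delta h)^2\big).$$

**Lemma 3.2.** *For each $N$, an unbiased ReLU network of width $O(N)$ and depth $O(\log^2 2N)$ computes a $1$-Lipschitz function $\nu$ on $\mathbb R^N$ with $\|z\|/2\le\nu(z)\le\|z\|$.*

*Proof.* Let $D=\lceil\log_2 2N\rceil$. Choose $O(D)$ rational vectors in the unit disc whose convex hull contains the disc of radius $1-1/(2D)$. The largest inner product with these vectors is $1$-Lipschitz, and lies between $1-1/(2D)$ and $1$ times the planar norm. Compose this function along a binary tree of depth $D$, padding with zeros. ∎

**The hard generator.** Let $d$ be the largest perfect square at most $n-k$, and regard $\mathbb R^d$ as a coordinate subspace of $\mathbb R^{n-k}$. For unit vectors $c\in\mathbb R^k$ and $u\in\mathbb R^d$, define

$$G_{c,u}(z)=\big(z+(\sigma_1-t)c,\ \sigma_2u\big),\qquad t=\langle z,c\rangle,\quad\sigma=\sigma\big(t,\nu(z)/\Lambda\big).$$

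Decomposing along $c$ and $c^\perp$ gives
$$\|\Delta G_{c,u}\|^2-\|\Delta z\|^2=\|\Delta\sigma\|^2-(\Delta t)^2.$$
Since $\omega,\omega'\le\Lambda$ and $|\Delta h|\le\|\Delta z\|/\Lambda$, this is $O(J^{-2})\|\Delta z\|^2$ in absolute value. We choose $J=\Theta(1/\sqrt\varepsilon)$ so that $G_{c,u}$ is $\varepsilon$-isometric. Lemma 3.1 also gives

$$G_{c,u}(c)=(0,u),\qquad G_{c,u}(z)=(z,0)\ \text{ if }\ |\langle z,c\rangle|\le\|z\|/(2\Lambda). \tag{3}$$

**The hard signal.** Let $u$ be uniform on $\{\pm d^{-1/2}\}^d$. Put $\beta=1/(16(C+1))$ and $x=(0,u+\xi)$, where $\xi\sim N(0,\beta^2I_d/d)$. Say that an estimate *finds $u$* if $\|\hat x-(0,u)\|\le1/2$.

We have $\|\xi\|\le4\beta$ with probability at least $15/16$. So an algorithm achieving (1) for $G_{c,u}$, with $R=1$ and $\delta=1/4$, finds $u$ with probability at least $11/16$. The next lemma, a channel capacity argument as in [PW11], shows that this is impossible without help from $G$.

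**Lemma 3.3.** *Suppose $\hat x$ is computed from $Ax$ and side information that includes $A$ and is independent of $(u,\xi)$. Then it finds $u$ with probability at most*
$$\frac{\frac m2\log(1+\beta^{-2})+\log2}{3d/8}.$$

*Proof.* Condition on the side information. We may assume that the restriction of $A$ to $\mathbb R^d$ has orthonormal rows. The signal and noise then have covariances $I/d$ and $\beta^2I/d$, so $I(u;Ax)\le\frac m2\log(1+\beta^{-2})$.

For fixed $v\in\mathbb R^d$, the inequality $\|v-u\|\le1/2$ implies $\langle u,v/\|v\|\rangle\ge\sqrt3/2$. By Hoeffding's inequality this has probability at most $e^{-3d/8}$. Fano's inequality gives the claim. ∎

*Proof of Theorem 2.1.* Take $c$ uniform on the sphere, independently of $x$. Compare the run on $G_{c,u}$ with the run on $G_0(z)=(z,0)$, using the same signal and random coins.

The queries in the second run are independent of $c$. By the standard bound on spherical caps, each violates the condition in (3) with probability at most $2e^{-k/(8\Lambda^2)}$. For large enough $c_2$, the two runs therefore coincide with probability at least $7/8$. The run on $G_0$ then finds $u$ with probability at least $9/16$, and Lemma 3.3 gives the bound on $m$.

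For the last assertion, use $x=(0,u)$ and count $\hat z$ as one more query. With probability at least $3/4$ we have $G_{c,u}(\hat z)=(\hat z,0)$, which is at distance at least $1$ from $x$. ∎

**A list-decodable set of directions.** We use the theorem of Guruswami and Sudan [GS99]: given $P$ distinct points of $\mathbb F^2$, one can list all polynomials of degree less than $K$ passing through more than $\sqrt{KP}$ of them, in time $\mathrm{poly}(P,|\mathbb F|)$. The following is a standard concatenated code.

**Lemma 3.4.** *Let $\lambda\le1/2$, and let $k$ exceed a sufficiently large multiple of $\lambda^{-11}$. For some $q=\Omega(\lambda^{10}k)$, one can construct in randomized polynomial time a code $w\mapsto c(w)$ from $\{0,1\}^q$ to unit vectors in $\mathbb R^k$ with these properties. All nonzero entries have the same rational magnitude. Encoding takes polynomial time. Given a rational $z\ne0$, all $w$ with $|\langle z,c(w)\rangle|\ge\lambda\|z\|$ can be listed in polynomial time.*

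*Proof.* Choose powers of four $N$ and $b$, with $b=\Theta(\lambda^{-4}\log N)$ and $\Omega(k)\le Nb\le k$. Let $\mathbb F$ be the field of size $N$. By random sampling, find vectors $\phi_a\in\{\pm b^{-1/2}\}^b$, indexed by $a\in\mathbb F$, whose pairwise inner products are at most $\lambda^2/8$ in absolute value.

Put $K=\lfloor\lambda^6N/200\rfloor\ge1$ and $q=K\log_2N=\Omega(\lambda^{10}k)$. Read $w$ as a polynomial of degree less than $K$. Let $c(w)=N^{-1/2}(\phi_{w(i)})_{i\in\mathbb F}$, padded with zeros.

For the analysis, normalize $\|z\|=1$ and write $z_i$ for its blocks. Form the set of pairs $(i,a)$ with $z_i\ne0$ and $\langle z_i,\phi_a\rangle\ge\lambda\|z_i\|/2$. If one block contributes $L$ pairs, summing their vectors gives $L^2\lambda^2/4\le L+L^2\lambda^2/8$. So there are $P\le8N/\lambda^2$ pairs.

Suppose $\langle z,c(w)\rangle\ge\lambda$, and let $g$ of the pairs lie on the graph of $w$. By Cauchy–Schwarz,
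$$\lambda\sqrt N\le\sum_i\langle z_i,\phi_{w(i)}\rangle\le\sqrt g+\lambda\sqrt N/2.$$
Hence $g\ge\lambda^2N/4>\sqrt{KP}$, and $w$ is listed. Repeat for $-z$. ∎

**An explicit network.** Use this code with $\lambda=1/(5\Lambda)$. A Boolean circuit needs rounded inputs, and rounding is discontinuous. We deal with this by taking medians over shifted grids, a device used in [LSYZ21].

**Lemma 3.5.** *Suppose we are given a Boolean circuit on $\{0,1\}^q$ and a circuit computing the signs of a vector $u(w)\in\{\pm d^{-1/2}\}^d$. In polynomial time we can build a ReLU network with the following property. If the first circuit accepts exactly one string $w$, the network equals $G_{c(w),u(w)}$ on all of $\mathbb R^k$.*

*Proof.* The target map is positively homogeneous. It suffices to compute it where $\nu(z)=1$, since we can then multiply every bias by $\nu(z)$. On this set $\|z\|\le2$.

Let $\kappa=1/(2\Lambda k)$ and $\zeta=\kappa/(2k+1)$. For each shift $i=0,\dots,2k$, each coordinate $l$, and each $a\in(\kappa\mathbb Z+i\zeta)\cap[-3,3]$, compute $(z_l-a)/\zeta$ clipped to $[0,1]$. Call a shift *good* if all its values are bits. The intervals $(a,a+\zeta)$ are disjoint, so each coordinate spoils at most one shift. Thus at least $k+1$ shifts are good.

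The bits of a good shift specify a point $z'$ with $\|z'-z\|\le1/(2\Lambda)$. Simulate a Boolean circuit that list-decodes $z'$ and tests the candidates. It returns $c(w)$ and $u(w)$ if it finds $w$, and zero vectors otherwise.

Now evaluate the formula for $G_{c,u}$ with these vectors, on the unrounded input $z$. This requires $\sigma$ and products of bits with bounded reals. For $b\in\{0,1\}$ and $|v|\le B$, such a product is
$$bv=[v+B(2b-1)]_+-Bb.$$

If $w$ is found, the result is correct. If it is not, then $|\langle z,c(w)\rangle|\le1/\Lambda$, because otherwise $|\langle z',c(w)\rangle|\ge1/(2\Lambda)\ge\lambda\|z'\|$. In that case the result $(z,0)$ is again correct. So all good shifts give the exact answer, and we output the coordinatewise median of the $2k+1$ results. ∎

*Proof of Theorem 2.2.* For parts 1 and 3 it suffices to take $\varepsilon=c_2/\log^2k$. For large $c_2$ and $k$ we then have $\Lambda\le k^{1/30}$, so the code holds strings of length $\sqrt k$.

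*Parts 1 and 2.* Take a satisfiable formula on $q$ variables. The Valiant–Vazirani reduction [VV86] produces a circuit on the same variables that accepts only satisfying assignments. With probability $\Omega(1/q)$ it accepts exactly one. Apply Lemma 3.5 with $d=1$ and $u=1$, and let $x=(0,1)$.

If $\|G(\hat z)-x\|<1$, then (3) gives $|\langle\hat z,c(w)\rangle|>\|\hat z\|/(2\Lambda)$. List-decoding $\hat z$ therefore finds a satisfying assignment. We repeat $O(q)$ times, enforce the time bound on each run, and verify the answers. Taking $k=q^2$ proves part 1.

For fixed $\varepsilon$ we may take $k=O(\Lambda^{10}q)$. The exponential time hypothesis gives $c_0>0$ such that 3-SAT has no randomized algorithm with running time $2^{c_0q}$. For large enough $c_3$, the running time in part 2 contradicts this.

*Part 3.* Take $k=q^2$. A one-way permutation yields an efficiently computable pseudorandom string $(f(w),\sqrt d\,u(w))$, where $w$ is uniform and $f$ is a permutation of $\{0,1\}^q$. This is the Blum–Micali–Yao generator with the Goldreich–Levin predicate; see [Gol01].

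Given a pair $(v,u)$, build the network of Lemma 3.5 for the test $f(w)=v$ and the circuit $w\mapsto u(w)$. Its weights depend on $v$ but not on the supplied $u$. Run the recovery algorithm on $x=(0,u+\xi)$, and accept if it finds $u$. The algorithm reads polynomially many bits of $Ax$, so the Gaussian noise can be simulated with negligible error.

A pseudorandom pair is accepted with probability at least $11/16-o(1)$. For a uniform pair, $u$ is independent of the network, so Lemma 3.3 bounds the acceptance probability by $o(1)$. This contradicts pseudorandomness. ∎

## 4 The recovery algorithm

**Lemma 4.1.** *If $G$ is $\varepsilon$-isometric, then*
$$\Big\|G\Big(\frac{u+v}2\Big)-\frac{G(u)+G(v)}2\Big\|\le\sqrt{\varepsilon/2}\,\|u-v\|. \tag{4}$$
*For $\tau=2^{-j}$ it follows that*
$$\|G((1-\tau)u+\tau v)-(1-\tau)G(u)-\tau G(v)\|\le\tau j\sqrt{2\varepsilon}\,\|u-v\|. \tag{5}$$

*Proof.* By the parallelogram law, the square of the left side of (4) is at most $\frac{1+\varepsilon}4\|u-v\|^2-\frac{1-\varepsilon}4\|u-v\|^2$.

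For (5), put $D_i=2^i\big(G(u+2^{-i}(v-u))-G(u)\big)$. Then (4) gives $\|D_{i+1}-D_i\|\le\sqrt{2\varepsilon}\|u-v\|$. Sum over $i<j$ and multiply by $\tau$. ∎

**Parameters.** Set
$$\gamma=\tfrac1{100},\qquad j=\min\big\{\lfloor\gamma/\sqrt{2\varepsilon}\rfloor,\ \lceil\log_2k\rceil+1\big\},\qquad\tau=2^{-j}.$$
For small $\varepsilon_0$ we have $1/(4k)\le\tau\le1/2$. Let $T=\lceil\log_2(2R/\delta)\rceil$ and $r_t=2^{-t}R$.

Let $z^*$ attain the minimum in (1), and put $\eta=\|G(z^*)-x\|$. Write $z^+=(1-\tau)z+\tau z^*$. The matrix $A$ has independent $N(0,1/m)$ entries. As in derivative-free optimization [NS17], we work with a smoothed loss,
$$F_\rho(z)=\mathbb E\,\|AG(z+\rho\xi)-y\|,\qquad\xi\sim N(0,I_k/k).$$

**Lemma 4.2.** *Let $m$ be a sufficiently large multiple of $k+\log(2T)$. With probability $0.9$, the following holds simultaneously for all $r\in\{r_0,\dots,r_{T-1}\}$ with $\eta\le\gamma r$, all $z$ with $\|z-z^*\|\le5r$, and all $\rho\in[\gamma r/64,\gamma r]$:*
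$$\big|F_\rho(z)-\|z-z^*\|\big|\le14\gamma r, \tag{6}$$
$$F_{(1-\tau)\rho}(z^+)\le(1-\tau)F_\rho(z)+7\gamma\tau r. \tag{7}$$

*Proof.* Put $a(p)=G(p)-x$ and $e(p)=a(p^+)-(1-\tau)a(p)$. By (2) and (5),
$$\big|\|a(p)\|-\|p-z^*\|\big|\le\gamma\|p-z^*\|+\eta,\qquad\|e(p)\|\le\tau(\gamma\|p-z^*\|+\eta).$$

For $v\in\{a,e\}$ let $D_v(p)=\|Av(p)\|/\|v(p)\|-1$, taken to be $0$ if $v(p)=0$. For fixed $p$ we have $\Pr_A[|D_v(p)|\ge t]\le2e^{-mt^2/2}$, and hence $\mathbb E_Ae^{mD_v(p)^2/4}\le3$.

Let $P_r=N(z^*,r^2I/k)$. By Markov's inequality and a union bound, with probability $0.9$,
$$\mathbb E_{p\sim P_r}e^{mD_v(p)^2/4}\le60T$$
for both choices of $v$ and all $T$ radii. Fix such an $A$.

Every distribution $P=N(z,\rho^2I/k)$ allowed in the statement has $\mathrm{KL}(P\|P_r)=O(k)$. The Donsker–Varadhan inequality gives
$$\mathbb E_PD_v^2\le\frac4m\big(\mathrm{KL}(P\|P_r)+\log(60T)\big)\le\gamma^2.$$
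By Cauchy–Schwarz, $\big|\mathbb E_P\|Av\|-\mathbb E_P\|v\|\big|\le\gamma(\mathbb E_P\|v\|^2)^{1/2}$.

Since $(\mathbb E_P\|p-z^*\|^2)^{1/2}\le5.1r$, we have
$$\big|\mathbb E_P\|a\|-\|z-z^*\|\big|\le7.1\gamma r,\qquad(\mathbb E_P\|a\|^2)^{1/2}\le6r,\qquad(\mathbb E_P\|e\|^2)^{1/2}\le6.1\gamma\tau r.$$
The first two bounds give (6). If $p\sim P$, then $p^+\sim N(z^+,(1-\tau)^2\rho^2I/k)$. So (7) follows by averaging $\|Aa(p^+)\|\le(1-\tau)\|Aa(p)\|+\|Ae(p)\|$. ∎

**The algorithm.** Start at $0$ and run one phase for each $r=r_0,\dots,r_{T-1}$. A phase starts at the current point $z_0$, with $\rho_0=\gamma r$. For $i=0,\dots,2/\tau-1$ it does the following.

1. Set $\rho_{i+1}=(1-\tau)^{3/2}\rho_i$ and $\zeta_i=\sqrt\tau(1-\tau)\rho_i$.
2. Draw $M$ candidates from $N(z_i,\zeta_i^2I/k)$, and discard those farther than $4r$ from $z_0$.
3. Estimate $F_{\rho_{i+1}}$ at each remaining candidate to within $\gamma\tau r$. Let $z_{i+1}$ be the candidate with the least estimate, or $z_i$ if none remains.

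The number $M$ is chosen below. Since $(1-\tau)^{3/\tau}\ge1/64$, every $\rho_i$ lies in $[\gamma r/64,\gamma r]$.

*Proof of Theorem 2.3.* Assume the event of Lemma 4.2, and for now assume all estimates are accurate. Consider a phase with $\|z_0-z^*\|\le r$ and $\eta\le\gamma r$. Write $\varphi_i=F_{\rho_i}(z_i)$, so that $\varphi_0\le1.14r$. We show inductively that, with high probability,
$$\varphi_{i+1}\le(1-\tau)\varphi_i+10\gamma\tau r. \tag{8}$$
If this holds before step $i$, then $\varphi_i\le1.24r$. Since $\|z_i-z_0\|\le4r$, we may apply (6), which gives $\|z_i-z^*\|\le2r$.

First imagine drawing a candidate $Z$ from $N(z_i^+,\zeta_i^2I/k)$. We have $\rho_{i+1}^2+\zeta_i^2=(1-\tau)^2\rho_i^2$, so by (7),
$$\mathbb E\,F_{\rho_{i+1}}(Z)=F_{(1-\tau)\rho_i}(z_i^+)\le\mu:=(1-\tau)\varphi_i+7\gamma\tau r.$$
Call a candidate *successful* if it is not discarded and has $F_{\rho_{i+1}}\le\mu+\gamma\tau r$. By Markov's inequality, $Z$ meets the second condition with probability at least $\gamma\tau/2$. It is discarded only if $\|Z-z_i^+\|>r$, which has probability at most $\zeta_i^2/r^2\le\gamma^2\tau$. So $Z$ is successful with probability at least $\gamma\tau/4$.

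Under the actual sampling law, the likelihood ratio of the imagined law has second moment
$$\exp\big(k\|z_i^+-z_i\|^2/\zeta_i^2\big)=e^{O(\tau k)},$$
because $\|z_i^+-z_i\|\le2\tau r$ and $\zeta_i^2\ge\tau(\gamma r/64)^2$. By Cauchy–Schwarz, each actual candidate is successful with probability at least $(\gamma\tau/4)^2e^{-O(\tau k)}$.

Take $M=O(\tau^{-2}e^{O(\tau k)}\log(T/\tau))$. With probability $0.99$, every step under consideration then has a successful candidate. Selecting by estimates loses at most $2\gamma\tau r$, which proves (8).

At the end of the phase, (8) and (6) give
$$\|z_{2/\tau}-z^*\|\le(1.14e^{-2}+0.24)r<r/2.$$
If $\eta\le\gamma r$ in every phase, the output is within $\delta/2$ of $z^*$. Otherwise, let $r$ be the first radius with $\eta>\gamma r$. That phase starts within $r$ of $z^*$, and it and all later phases move a total of at most $8r$. The output is then within $9\eta/\gamma$ of $z^*$. Since $G$ is $2$-Lipschitz, (1) holds in both cases.

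It remains to estimate $F$. With probability $0.99$ we have $\|A\|_F^2\le100n$, and then $\|AG(\cdot)-y\|$ is $O(\sqrt n)$-Lipschitz. By Gaussian concentration, $O(n\tau^{-2}\log(MT/\tau))$ samples per estimate make all estimates accurate with probability $0.99$. The total failure probability is below $1/4$.

The total cost is $e^{O(\tau k)}\mathrm{poly}(n,T)$. Finally, $\tau k\le\max\{1,\,2k\,2^{-\gamma/\sqrt{2\varepsilon}}\}$, which gives the stated bound for small $\varepsilon_0$ and $c_1$. ∎

## 5 Generating the sparse vectors

Take $J$ to be a large multiple of $1/\sqrt\varepsilon$, rounded up, and $\mu$ to be a small multiple of $\varepsilon$. Put $p=\Lambda^2s$. Let $k$ be a large multiple of $\mu^{-2}p\log(en/s)$, rounded up.

If $n\le k/\mu^2$, the identity on $\mathbb R^n$ meets the upper bound of Theorem 2.4. So assume $n>k/\mu^2$. In particular, $J\le\log_2n$.

**The coordinatewise spiral.** For $u\in\mathbb R^n$, let $u_1^*\ge u_2^*\ge\cdots$ be the sorted magnitudes of its entries. Write $\|u\|_{[4p]}$ for the norm of the largest $4p$ of them. Define
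$$h(u)=\frac2{\sqrt p}\,\nu(u^*_{s+1},\dots,u^*_{s+p}),\qquad a(u)_i=u_i-\sigma_1(u_i,h(u)),\qquad b(u)_i=\sigma_2(u_i,h(u)).$$

**Lemma 5.1.** *The vectors $a(u)$ and $b(u)$ are $2p$-sparse, and both equal $u$ when $u$ is $s$-sparse. For any two inputs,*
$$\big|\|\Delta a\|^2+\|\Delta b\|^2-2\langle\Delta u,\Delta a\rangle\big|\le O(J^{-2})\|\Delta u\|_{[4p]}^2. \tag{9}$$
*Moreover, $\|\Delta a\|\le3\|\Delta u\|_{[4p]}$ and $\|\Delta b\|\le2\|\Delta u\|_{[4p]}$.*

*Proof.* We have $p\,h(u)^2\ge\sum_{i=s+1}^{s+p}(u_i^*)^2$, so $h(u)\ge u^*_{s+p}$. Thus $a$ and $b$ vanish outside the top $s+p$ coordinates. If $u$ is $s$-sparse, then $h(u)=0$ and $a=b=u$.

Let $I$ be the union of the top $s+p$ coordinates of $u$ and of $u'$, so $|I|\le4p$. Restricting to $I$ changes neither threshold, and sorting is $1$-Lipschitz. Hence $|\Delta h|\le2\|\Delta u_I\|/\sqrt p$. Splitting $I$ into the top $s$ coordinates, the next $p$, and the rest gives
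$$\sum_{i\in I}\omega(u_i,h(u))^2\le s\Lambda^2+p+4p=6p.$$
The same holds for $u'$. Summing Lemma 3.1 over $I$, we obtain
$$\big|\|\Delta u_I-\Delta a\|^2+\|\Delta b\|^2-\|\Delta u_I\|^2\big|\le O(J^{-2})\|\Delta u_I\|^2.$$
Expanding gives (9). The two norm bounds follow once the factor $O(J^{-2})$ is at most $1$. ∎

**A stable estimate.** We need a matrix $\Phi\in\mathbb R^{k\times n}$ with
$$|\langle\Phi v,\Phi v'\rangle-\langle v,v'\rangle|\le\mu\|v\|\|v'\|\qquad\text{for all }4p\text{-sparse }v,v'. \tag{10}$$
For our choice of $k$, a matrix with independent $N(0,1/k)$ entries satisfies this with high probability, even with $\mu/2$ in place of $\mu$ [FR13, Chapter 9]. Appendix B adds a few rows to prove the following.

**Lemma 5.2.** *There are a matrix $\Phi$ satisfying (10) and a ReLU network $E$ of width $O(n)$, polylogarithmic depth and Lipschitz constant $n^{O(\log n)}$, such that $E(\Phi x)=x$ for every $s$-sparse $x$.*

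We reduce the Lipschitz constant by iterative thresholding, in the manner of [BD09]. Suppose $S$ is $L$-Lipschitz, has $2p$-sparse values, and satisfies $S(\Phi x)=x$ for all $s$-sparse $x$. Initially we take $S=b\circ E$. Put
$$U(z)=S(z)+\Phi^\top(z-\Phi S(z)).$$
For every $4p$-sparse $v$, (10) gives
$$|\langle\Delta U,v\rangle-\langle\Delta z,\Phi v\rangle|\le\mu L\|\Delta z\|\|v\|. \tag{11}$$
Hence $\|\Delta U\|_{[4p]}\le(2+\mu L)\|\Delta z\|$. The map $b\circ U$ therefore has the same properties as $S$, with Lipschitz constant at most $4+L/2$. After $O(\log^2n)$ repetitions we have $L\le9$. Fix the corresponding $U$. It satisfies $U(\Phi x)=x$ for $s$-sparse $x$, and $\|\Delta U\|_{[4p]}\le3\|\Delta z\|$.

*Proof of Theorem 2.4, upper bound.* Define
$$G_1(z)=z-\Phi a(U(z)),\qquad G_2(z)=b(U(z)).$$
For $s$-sparse $x$ we have $G_1(\Phi x)=0$ and $G_2(\Phi x)=x$. For any two inputs, $\Delta a$ is $4p$-sparse and has norm at most $9\|\Delta z\|$. By (10), (11) and then (9),
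$$\begin{aligned}
\|\Delta G_1\|^2+\|\Delta G_2\|^2-\|\Delta z\|^2
&=\|\Phi\Delta a\|^2+\|\Delta b\|^2-2\langle\Delta z,\Phi\Delta a\rangle\\
&=\|\Delta a\|^2+\|\Delta b\|^2-2\langle\Delta U,\Delta a\rangle\pm O(\mu)\|\Delta z\|^2\\
&=\pm O(J^{-2}+\mu)\|\Delta z\|^2.
\end{aligned}$$

To combine the two outputs in $\mathbb R^n$, let $W\in\mathbb R^{k\times n}$ have independent $N(0,1/n)$ entries. Since $\sqrt{k/n}\le\mu$, with high probability the singular values of $W^\top$ lie in $1\pm2\mu$, and $\|Wv\|\le2\mu\|v\|$ for all $4p$-sparse $v$. Fix such a $W$ and set
$$G=W^\top G_1+G_2.$$
As $\Delta G_2$ is $4p$-sparse, $\|\Delta G\|^2=(1\pm O(\mu))(\|\Delta G_1\|^2+\|\Delta G_2\|^2)$. So $G$ is $\varepsilon$-isometric, and $G(\Phi x)=x$ for every $s$-sparse $x$.

Each use of $a$ or $b$ requires one sort, one copy of $\nu$, and $n$ copies of $\sigma$. We accumulate the $O(J^3)$ units of each $\sigma$ in successive layers. Since $J\le\log_2n$, the network has width $O(n)$ and polylogarithmic depth. ∎

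**Necessity of the latent dimension.** We show that the range must also come close to many vectors whose sparsity is much larger than $s$.

*Proof of Theorem 2.4, lower bound.* Translate the latent space so that $G(0)=0$, and let $H(z)=(G(z)-G(-z))/2$. This map is odd and $2$-Lipschitz. Applying (4) to the pairs $(z,-z)$, $(u,v)$ and $(0,u+v)$, and to their negatives, gives
$$\|H(z)-G(z)\|^2\le2\varepsilon\|z\|^2,\qquad\|H(u+v)-H(u)-H(v)\|^2\le8\varepsilon(\|u\|^2+\|v\|^2). \tag{12}$$

Let $j\ge0$ be the largest integer with $j+1\le1/(400\sqrt\varepsilon)$ and $N:=2^js\le n$. Choose $N$ disjoint groups of $g=\lfloor n/N\rfloor$ coordinates. In each group, independently pick one of the $2g$ signed basis vectors. Add these in batches of $s$ to get $s$-sparse vectors $Y_1,\dots,Y_{2^j}$. With independent uniform signs $\chi_i$, put
$$X=\sum_i\chi_iY_i,\qquad Z_i=\chi_iG^{-1}(Y_i),\qquad Z=\sum_iZ_i.$$
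Then $X$ is uniform on $(2g)^N$ vectors, and $\|Z_i\|^2\le2s$.

Sum the $Z_i$ along a binary tree. At a node with $l$ leaves, (12) bounds the mean square additivity error of $H$ by $16\varepsilon sl$. The errors on one level are independent, and they are symmetric because $H$ is odd. So their sum has mean square at most $16\varepsilon N$. The same bound holds for the sum of the leaf errors $H(Z_i)-\chi_iY_i$. Therefore
$$\big(\mathbb E\|H(Z)-X\|^2\big)^{1/2}\le4(j+1)\sqrt{\varepsilon N}\le\sqrt N/100.$$

Also $\mathbb E\|Z\|^2\le2N$. So with probability at least $1/2$, both $\|Z\|\le3\sqrt N$ and $\|H(Z)-X\|\le\sqrt N/50$. Cover the latent ball of radius $3\sqrt N$ by $601^k$ balls of radius $\sqrt N/100$. It follows that $601^k$ balls of radius $\sqrt N/25$ contain half the mass of $X$.

Two values of $X$ in one such ball differ in at most $N/100$ groups. Each ball thus has mass at most
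$$\binom N{\lfloor N/100\rfloor}(2g)^{-0.99N}\le(2g)^{-N/2}.$$
Hence $k=\Omega(N\log(en/N))$. If $N>n/2$, this is $\Omega(n)$. Otherwise $j=\Theta(1/\sqrt\varepsilon)$, and
$$N\log(en/N)\ge\frac{2^j}{j+1}\,s\log(en/s),$$
which proves the claim. ∎

## A The spiral gadget

*Proof of Lemma 3.1.* Identify $\mathbb R^2$ with $\mathbb C$. Put $\alpha=\pi/(2\log\Lambda)\le1$, and define
$$\theta=\alpha\log\max\{1,\omega(t,h)\},\qquad\sigma^\circ(t,h)=te^{i\theta}.$$
This map has properties 1 and 2. Write $Q=(\Delta t)^2+(\omega^2+\omega'^2)(\Delta h)^2$. The law of cosines gives
$$\big||\Delta\sigma^\circ|^2-(\Delta t)^2\big|=2|tt'|(1-\cos\Delta\theta)\le|tt'|(\Delta\theta)^2.$$

Assume $tt'\ne0$, since otherwise this vanishes. Then $\omega=|t|/H$, where $H=\max\{h,|t|/\Lambda\}$. Using $\sqrt{ab}\,|\log(a/b)|\le|a-b|$ twice, we get
$$\sqrt{|tt'|}\,\Big|\log\frac\omega{\omega'}\Big|\le|\Delta t|+\sqrt{\omega\omega'}\,|\Delta H|\le2|\Delta t|+\sqrt{\omega\omega'}\,|\Delta h|.$$
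Since $|\Delta\theta|\le\alpha|\log(\omega/\omega')|$, it follows that
$$\big||\Delta\sigma^\circ|^2-(\Delta t)^2\big|\le8\alpha^2Q. \tag{13}$$

We now make the map piecewise linear. The odd function $g(t)=\sigma^\circ(t,1)$ equals $t^{1+i\alpha}$ on $[1,\Lambda]$, where $|g''(t)|\le2/t$. Divide each of the $J$ dyadic intervals in $[1,\Lambda]$ into $J^2$ equal parts. Round the values at the interior breakpoints to rationals, with error at most $1/(2J^4)$, and interpolate linearly. Extend by oddness, keeping $g$ unchanged outside $1\le|t|\le\Lambda$.

The resulting function $\tilde g$ has $O(J^3)$ breakpoints, and $g-\tilde g$ is $3J^{-2}$-Lipschitz. If $b_l$ are its positive breakpoints and $v_l$ the changes in slope, define
$$\sigma(t,h)=t+\sum_lv_l\big([t-b_lh]_+-[-t-b_lh]_+\big).$$
This equals $h\tilde g(t/h)$ for $h>0$, and it has properties 1 and 2.

Let $D=\sigma^\circ-\sigma$. This function is continuous and vanishes outside $h\le|t|\le\Lambda h$. Away from the breakpoints,
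$$|\partial_tD|\le3J^{-2},\qquad|\partial_hD|\le6J^{-2}\omega(t,h).$$
Suppose $h\le h'$, and move from $(t,h)$ to $(t,h')$ and then to $(t',h')$. Since $\omega$ is nonincreasing in $h$, we get $|\Delta D|=O(J^{-2})\sqrt Q$. By (13), $|\Delta\sigma^\circ|\le3\sqrt Q$. These two bounds, together with (13) and $\alpha=O(1/J)$, give property 3. ∎

## B An exact decoder of low width

*Proof of Lemma 5.2.* We use median decoding on an expander, as in [BIR08]. There is a $0/1$ matrix $B$ with $n$ columns, $O(s\log(en/s))$ rows, and $D=O(\log(en/s))$ ones per column, such that every set $V$ of at most $2s$ columns meets at least $\frac{15}{16}D|V|$ rows [FR13, Chapter 13].

Form $\Phi$ by stacking $\kappa B$ under a Gaussian matrix that satisfies (10) with $\mu/2$, using $k$ rows in total. Choose $\kappa=n^{-O(1)}$ so that $\kappa^2\|B\|^2\le\mu/2$. Then (10) holds, and $Bx$ can be read from $\Phi x$.

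The decoder starts from $\hat x=0$. In each round it adds to $\hat x_i$ the median of the $D$ entries of $Bx-B\hat x$ in the rows meeting column $i$.

Suppose $x-\hat x$ has support $I$, with $1\le|I|\le s$. Call $i$ *bad* if at least half of its rows meet $I\setminus\{i\}$. After the round, only bad coordinates can be wrong. We claim that there are at most $|I|/2$ of them.

Otherwise, choose a set $K$ of $\lceil|I|/2\rceil$ bad coordinates and let $V=I\cup K$. Then $|V|\le2s$ and $|V|\le3|K|$. By expansion, at most $D|V|/8\le3D|K|/8$ of the ones in these columns lie in rows met more than once by $V$. But the columns of $K$ alone contribute at least $D|K|/2$ such ones, a contradiction.

So $\lfloor\log_2s\rfloor+1$ rounds recover every $s$-sparse $x$ exactly. Each round increases the Lipschitz constant by at most a polynomial factor in $n$, giving $n^{O(\log n)}$ in total. Finally, we compute the medians by sorting, in $D$ successive batches of $\lceil n/D\rceil$ coordinates. This takes width $O(n)$ and polylogarithmic depth. ∎
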